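# Limits of Learning Admission Control from a Few Jobs in Partially Observable Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far exploration can be reduced when admission control is learned in a stable Jackson network from its arrivals and departures. The network can hold $S$ jobs, but it may never contain more than $k$ during learning.

We prove that if the Norton equivalent queues of two networks agree up to $k$ jobs, then their acceptance probabilities differ by at most $\epsilon_k=\sin^2\frac{\pi}{2k+2}$ under *every* threshold, whatever the sizes of the networks. This constant is optimal for each $k$, and it is below 1% for $k=15$.

If the rates must be estimated in time $S^\alpha$, where $\alpha>1$ is not an odd integer, the minimax prediction error converges to $\epsilon_m/2$ with $m=\min\{k,\lfloor(\alpha+1)/2\rfloor\}$. The minimax excess cost of the learned threshold is of order $1/m^2$.

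## 1 Introduction

General regret bounds for Markov Decision Processes (MDPs) are of little use in queueing systems, whose diameters are often exponential in the buffer size. This has led to learning algorithms tailored to admission control in a single queue [1, 2]. Anselmi, Gaujal and Rebuffi [3] treated a whole Jackson network with a hidden state. Norton's theorem [4] reduces the network to a birth-and-death process on $\{0,\dots,S\}$ with unknown service rates $\mu(1),\dots,\mu(S)$. Their algorithm UCRL-M learns these rates with regret $\tilde O(\sqrt T)$.

UCRL-M keeps a separate confidence interval for each population, so it knows nothing about a population that it has not visited. Its analysis also waits for the least likely state to be sampled, which puts the inverse square of the stationary probability of a full network in the lower-order term. Yet Norton rates are far from arbitrary. We therefore ask: *how many of the $S+1$ states does a learner need to visit, and for how long?*

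### 1.1 Queueing networks under partial information

Glynn and Mandjes [5] show that the full stationary law of the total population identifies the loads of an open Jackson network. They also construct consistent estimators from end-to-end records. Their results concern a fixed network with no cap on its population.

For closed networks, the classical asymptotic and balanced job bounds [6] determine the throughput within a factor $2$ from the total and the largest service demand. This is the case $k=1$ of Theorem 3.3 below. Bound hierarchies [7], geometric bounds [8] and expansions around a balanced network [9] give more accurate values at low computational cost when the demands are known. To our knowledge, the worst-case accuracy allowed by the first $k\ge2$ throughputs has not been determined.

The closest mathematical result is due to Anari, Oveis Gharan, Saberi and Srivastava [10]. Using Chebyshev polynomials, they show that $k>\log N$ power sums determine the largest of $N$ nonnegative numbers within a factor $1+O(\log^2N/k^2)$. They also show that a dependence on $N$ is unavoidable and that the problem is very sensitive to noise. In our setting the largest number is known, because stability makes the arrival stream the bottleneck. The unknown is the whole throughput curve, and the dependence on $N$ disappears.

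### 1.2 Contribution and methodology

We first show that $\mu(1),\dots,\mu(k)$ determine the acceptance probability of every threshold within the factor $\cos^2\frac{\pi}{2k+2}$, and we construct networks that approach this factor. We then solve the corresponding learning problem. To reach an excess cost $\epsilon$, it is necessary and sufficient to visit $\Theta(\epsilon^{-1/2})$ states, independently of $S$. With any fixed cap that is large enough, the time required is $S^{\Theta(\epsilon^{-1/2})}$. Finally, even a cap of $S^{1-\delta}$ jobs leaves a constant excess cost after any polynomial time.

The new ingredients are a comparison principle for mean value analysis and a sharp moment inequality. We combine them with three established ideas: principal representations of moment sequences [11], lower bounds by moment matching [12], and pessimism in offline learning [13].

### 1.3 Organization

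Section 2 defines the problem. Section 3 compares networks that share their first Norton rates. Section 4 presents the learning algorithm, Section 5 states the minimax results, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Admission control with limited exploration

We use the model of [3] in continuous time. A Jackson network has $N$ single-server queues, service rates $\mu_i^o$ and a routing matrix $L$, in which the index $0$ denotes the outside. Jobs arrive as a Poisson process. Its rate is known and sets the time unit, so that $\lambda=1$.

Let $(\lambda_i^o)$ solve the traffic equations. The *load* of queue $i$ is $\rho_i=\lambda_i^o/\mu_i^o$. As in [3], the network is stable. A *load vector* is thus a vector of any finite length with entries in $(0,1)$.

A rejection costs $\gamma_{\rm reject}$, and each job in the network costs $\gamma_{\rm hold}$ per time unit. Started from the empty network, a deterministic policy that depends only on the population acts as a *threshold* $n\in\{0,\dots,S\}$: it admits a job when fewer than $n$ are present.

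Let $z_n$ and $Q_n$ be the stationary acceptance probability and mean population under threshold $n$. The average cost is $\gamma_{\rm reject}(1-g(n))$, where

$$g(n)=z_n-\eta Q_n,\qquad \eta=\gamma_{\rm hold}/\gamma_{\rm reject}.$$

Let $g^*=\max_{n\le S}g(n)$, and let $n^*$ be the smallest maximizer. Up to normalization, $g^*$ is the benchmark of [3].

### 2.1 Problem formulation

A *$(k,T)$-learner* starts from the empty network and observes the arrival and departure times in $[0,T]$. It admits jobs by any causal, possibly randomized, rule that keeps the population at most $k$. At time $T$ it returns predictions $\hat z_1,\dots,\hat z_S$ and a threshold $\hat n\le S$.

Let $\mathcal N(k,\tau)$ be the class of stable networks whose mixing time is at most $\tau$ under each threshold $j\le k$. This means that, from any state with at most $j$ jobs, the law of the queue lengths at time $\tau$ is within total variation distance $1/4$ of equilibrium. Nothing is assumed about $N$ or about mixing under larger thresholds. We study

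$$\mathrm{Err}=\inf_{\text{learner}}\ \sup_{\mathcal N(k,\tau)}\mathbb E\max_{1\le n\le S}|\hat z_n-z_n|,\qquad
\mathrm{Gap}=\sup_{0<\eta\le1}\ \inf_{\text{learner}}\ \sup_{\mathcal N(k,\tau)}\mathbb E\,[g^*-g(\hat n)].$$

A learner that commits to $\hat n$ accumulates regret at the long-run rate $g^*-g(\hat n)$.

### 2.2 Motivating applications

The concurrency limit of a software service is often chosen after a load test at a much smaller concurrency. Likewise, an operator who considers raising a conservative limit has only the logs collected under that limit. In both cases, Err measures how well the data can be extrapolated, and Gap measures the cost of the resulting decision.

## 3 Aggregated model

### 3.1 Norton rates and power sums

For a load vector $\rho$, set $p_j=\sum_i\rho_i^j$ and

$$\sum_{s\ge0}h_su^s=\prod_i\frac1{1-\rho_iu}=\exp\Big(\sum_{j\ge1}\frac{p_ju^j}{j}\Big).\tag{1}$$

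The Norton rates are $\mu(s)=h_{s-1}/h_s$, with $\mu(0)=0$. By (1), knowing $\mu(1),\dots,\mu(k)$ is the same as knowing $p_1,\dots,p_k$.

Under threshold $n$, the population has stationary law $(h_s/H_n)_{s\le n}$, where $H_n=h_0+\dots+h_n$. Hence $z_n=H_{n-1}/H_n$, with $H_{-1}=0$, and $Q_n$ is nondecreasing in $n$.

More generally, consider a closed network with a vector $\mathbf d$ of positive service demands. Let $H_n$ be the coefficient of $u^n$ in $H(u)=\prod_i(1-d_iu)^{-1}$, and put

$$X_n=\frac{H_{n-1}}{H_n},\qquad q_n(x)=\sum_{j=1}^nx^j\frac{H_{n-j}}{H_n}.$$

For $\mathbf d=\rho$, the throughput $X_n$ is $\mu(n)$. For $\mathbf d=(1,\rho)$, we recover the previous $H_n$, and then $X_n=z_n$ and $Q_n=n-q_n(1)$.

**Lemma 3.1** ([14, 15]). *For $n\ge1$,*

$$q_n(x)=X_n\,x\,(1+q_{n-1}(x)),\qquad \sum_iq_n(d_i)=n.\tag{2}$$

*The sequence $(X_n)_{n\ge0}$ is nondecreasing and concave. In particular, $X_n\le nX_1=n/\sum_id_i$.*

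We also need two elementary properties of thresholds.

**Lemma 3.2.** *(i) The gain $g$ is nondecreasing on $\{0,\dots,n^*\}$.*

*(ii) If $\tilde z_n,\tilde Q_n$ correspond to the load vector $a\rho$ with $0<a\le1$, then $a\tilde z_n-\eta\tilde Q_n\le\max_{l\le n}g(l)$.*

*Proof.* The function $\phi(s)=\mu(s)-\eta s$ is concave, and $g(n)$ is its average with weights $h_s\mathbb 1_{s\le n}$. If $g(n+1)<g(n)$, then $\phi(n+1)<g(n+1)<\max_{s\le n}\phi(s)$. Concavity gives $\phi(n+2)\le\phi(n+1)$, so $g(n+2)<g(n+1)$. Thus $g$ keeps decreasing once it decreases, which proves (i).

The left side of (ii) is the average of $\phi$ with weights $a^sh_s\mathbb 1_{s\le n}$. These weights are a nonnegative combination of the weights $h_s\mathbb 1_{s\le l}$, $l\le n$. ∎

### 3.2 Comparison between two networks

Throughout, $\epsilon_m=\sin^2\frac{\pi}{2m+2}$, and primed quantities refer to a second network.

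**Theorem 3.3.** *If two stable networks satisfy $\mu(s)=\mu'(s)$ for $s=1,\dots,k$, then*

$$z_n\ \ge\ \cos^2\Big(\frac{\pi}{2k+2}\Big)\,z_n'\qquad\text{for all }n.$$

*The supremum of $|z_n-z_n'|$ over all such pairs and all $n$ equals $\epsilon_k$.*

The proof of the inequality allows loads equal to $1$. It therefore applies to any two closed Jackson networks of single-server queues that have the same largest demand and the same throughputs with $1,\dots,k$ jobs.

Monotonicity and concavity, the properties of $\mu$ recorded in [3], imply no such bound. For example, let $\mu(s)=s/R$ for $s\le k$, with $R\to\infty$. Continuing with slope $1/R$ gives $z_{2R}\to1$, whereas continuing with slope $1/R^2$ gives $z_{2R}\to0$.

The proof uses two lemmas. We write $f\succeq0$ when the formal power series $f$ has nonnegative coefficients.

**Lemma 3.4** (Moment inequality). *Let $m\ge1$ and $c=1-\epsilon_m$. There is a constant $K_m$ with the following property. Let $\xi\ge0$ and $a=c-K_m\xi>0$. If two load vectors satisfy $|p_j-p_j'|\le\xi p_1$ for $j\le m$, then*

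$$\frac{1-cu}{1-u}\sum_{j\ge1}(p_j'-a^jp_j)u^j\ \succeq\ 0.\tag{3}$$

This lemma is proved in Appendix C. The next one turns such a coefficient inequality into an ordering of throughputs.

**Lemma 3.5** (Comparison principle). *Let $\mathbf d,\mathbf d'$ be demand vectors with $\max_id_i\le\beta$. Put $D_j=\sum_i(d_i')^j-\sum_id_i^j$ and $D(u)=\sum_{j\ge1}D_ju^j$. Suppose that, for some $\zeta>0$,*

$$\frac{1-\beta u}{1-u/\zeta}\,D(u)\succeq0\qquad\text{and}\qquad X_l'\le\zeta\ \text{ for all }l<n.$$

*Then $X_l\ge X_l'$ and $q_l(x)\ge q_l'(x)$ for all $l\le n$ and $x\ge0$.*

*Proof.* Define $r_l=\sum_i\big(q_l(d_i)-q_l'(d_i)\big)$. By (2), $\sum_iq_l(d_i)=l=\sum_iq_l'(d_i')$. Hence $r_l=\sum_{j=1}^lD_jH'_{l-j}/H'_l$. It follows that $H_l'(r_l-\beta X_l'r_{l-1})$ is the coefficient of $u^l$ in

$$\Big[\frac{1-\beta u}{1-u/\zeta}D(u)\Big]\cdot\Big[(1-u/\zeta)H'(u)\Big].$$

The first factor has nonnegative coefficients and no constant term. The second has nonnegative coefficients in degrees below $n$. Therefore

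$$r_l\ge\beta X_l'r_{l-1}\qquad(1\le l\le n).\tag{4}$$

We now use induction on $l$, starting from $q_0=q_0'=0$. If $q_{l-1}\ge q'_{l-1}$ on $[0,\infty)$, then (2) gives

$$r_l=(X_l-X_l')\sum_id_i\big(1+q_{l-1}(d_i)\big)+X_l'\sum_id_i\big(q_{l-1}(d_i)-q_{l-1}'(d_i)\big).$$

The last term is at most $\beta X_l'r_{l-1}$, so (4) forces $X_l\ge X_l'$. Then (2) gives $q_l\ge q_l'$. ∎

**Proposition 3.6.** *Suppose that (3) holds with $0<a\le c$. Then, for every $n$,*

$$\text{(i)}\quad z_n\ge az_n',\qquad\qquad\text{(ii)}\quad\max_{l\le n}g(l)\ge g'(n)-(1-ac).$$

*Proof.* (i) Apply Lemma 3.5 to $\mathbf d=(a,a\rho)$ and $\mathbf d'=(1,\rho')$, with $\beta=c$ and $\zeta=1$. The series $D$ is the sum in (3) plus $\sum_j(1-a^j)u^j\succeq0$. Also $\frac{1-cu}{1-u}\succeq0$ and $z_l'\le1$, so the hypotheses hold. The conclusion is $z_n/a\ge z_n'$.

(ii) Take $\mathbf d=(1,a\rho)$, $\mathbf d'=(1,\rho')$, $\beta=1$ and $\zeta=c$. The series hypothesis follows on multiplying (3) by

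$$\frac{(1-u)^2}{(1-cu)(1-u/c)}=1+\frac{(1-c)^2u}{c(1-cu)(1-u/c)}\ \succeq\ 0.$$

Let $l$ be the first index in $\{0,\dots,n\}$ with $z_l'>c$, or $l=n$ if there is none. In both cases $z_l'\ge cz_n'$. Lemma 3.5 applies up to population $l$. In the notation of Lemma 3.2, it gives $\tilde z_l\ge z_l'$ and $\tilde Q_l\le Q_l'\le Q_n'$. Thus

$$a\tilde z_l-\eta\tilde Q_l\ge acz_n'-\eta Q_n'\ge g'(n)-(1-ac),$$

and Lemma 3.2(ii) concludes the proof. ∎

*Proof of Theorem 3.3.* Lemma 3.4 with $m=k$ and $\xi=0$, followed by Proposition 3.6(i), gives the inequality. By symmetry, $|z_n-z_n'|\le\epsilon_k$. Lemma B.1 provides pairs for which $z_n\to1-\epsilon_k$ and $z_n'\to1$. ∎

## 4 Learning algorithm

The algorithm measures the first $m$ acceptance probabilities and keeps every load vector that is compatible with them. It then returns the *smallest* threshold that is optimal for one of these vectors. When the true vector is among them, this choice lies on the increasing part of the true gain, where Proposition 3.6(ii) applies.

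**Algorithm 1** (Pessimistic extrapolation). The inputs are $m\le k$, $S$, $T$ and $\eta$. Set $A=\log S$ and $\iota=A^{-m}S^{1/2-m}$.

1. For $j=1,\dots,m$ in turn, use threshold $j$ for time $T/m$. Let $\bar z_j$ be the fraction of this time during which fewer than $j$ jobs are present.
2. Let $\mathcal C$ be the set of load vectors $\rho'$ with $|\sqrt{z_j'}-\sqrt{\bar z_j}|\le\iota$ for all $j\le m$. If $\mathcal C$ is empty, set all outputs to zero and stop.
3. Return $\hat z_n=\frac12(\inf_{\mathcal C}z_n'+\sup_{\mathcal C}z_n')$ and $\hat n=\min\{\lceil A/\eta\rceil,\ \min_{\rho'\in\mathcal C}n^*(\rho')\}$.

The term $\lceil A/\eta\rceil$ limits the loss when $\mathcal C$ misses the true vector. We make no claim about the running time of step 3.

## 5 Minimax error and excess cost

### 5.1 Main result

**Theorem 5.1.** *Fix $k\ge1$, $\tau\ge10k$ and a real $\alpha>1$ that is not an odd integer. Let $T=S^\alpha$ and $m=\min\{k,\lfloor(\alpha+1)/2\rfloor\}$. Then*

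$$\lim_{S\to\infty}\mathrm{Err}=\frac12\sin^2\frac{\pi}{2m+2},\qquad
\frac{\epsilon_m}{16}\le\liminf_{S\to\infty}\mathrm{Gap}\le\limsup_{S\to\infty}\mathrm{Gap}\le4\epsilon_m.$$

*Algorithm 1 achieves both upper bounds.*

The limiting error is a staircase. For $k\ge4$ it equals $1/4$, $1/8$, about $0.073$ and about $0.048$ when $\alpha$ lies in $(1,3)$, $(3,5)$, $(5,7)$ and $(7,9)$ respectively. Each step down requires one more job and a factor $S^2$ more time.

The lower bounds also hold when the cap grows with $S$.

**Theorem 5.2.** *Fix $m\ge1$, and let $k$, $\tau\ge10k$ and $T\ge S$ depend on $S$. Suppose that $k\le m$, or that $Tk^{2m+3}=o(S^{2m+1})$. Then $\liminf\mathrm{Err}\ge\epsilon_m/2$ and $\liminf\mathrm{Gap}\ge\epsilon_m/16$.*

For $k=\lfloor S^{1-\delta}\rfloor$ and $T=S^\alpha$, with $0<\delta<1\le\alpha$, the hypothesis holds with $m=\lceil(\alpha+2)/(2\delta)\rceil$. So a vanishing excess cost in polynomial time requires a cap of $S^{1-o(1)}$. In this sense the high-load exploration of UCRL-M cannot be avoided, although a fixed accuracy needs only a bounded number of states.

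### 5.2 Outline of the proof

The difficult networks have $p_1$ of order $S$. Under a fixed cap they complete about $T/S$ jobs, so their first Norton rates are measured with relative error about $\sqrt{S/T}$. Changing $p_j$ by an amount of order $S$ changes $\mu(j)$ by a relative amount of order $S^{1-j}$. This explains the critical times $S^{2j-1}$.

Appendix A shows that Algorithm 1 recovers $p_1,\dots,p_m$ accurately enough for Proposition 3.6. Appendix B proves Theorem 5.2, which contains the lower bounds of Theorem 5.1. It builds two networks whose loads alternate on the extrema of a Chebyshev polynomial. Their internal circulation is so fast that the learner sees only their Norton rates.

## 6 Conclusion

The first $k$ states of the Norton equivalent queue determine all acceptance probabilities within exactly $\sin^2\frac{\pi}{2k+2}$. They also determine a threshold with excess cost $O(1/k^2)$. This reduction of the explored state space is paid for in time, with exponents given by Theorem 5.1.

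Our bounds on Gap differ by a factor $64$, and the exact constant remains open. The networks in the lower bound have very large internal service rates, so restricting these rates might help the learner. It would also be useful to find the analogue of Theorem 3.3 for multi-server queues and for several job classes.

## Appendix A Proof of the upper bounds in Theorem 5.1

We have $\alpha>2m-1$. All estimates below are uniform in the network and in $\eta\in(0,1]$.

### A.1 Failure of the confidence region

Fix phase $j$ and its initial state. Put $T_0=T/m$, $\gamma=\tau/T_0$ and $f(\mathbf x)=\mathbb 1_{|\mathbf x|<j}-z_j$. After time $t$, the distance to equilibrium is at most $2^{-\lfloor t/\tau\rfloor}$ from any state [16], and this bound has integral $2\tau$. Hence $\mathbb E|f(\mathbf x_t)|\le2z_j+2^{-\lfloor t/\tau\rfloor}$. The Markov property gives

$$\mathbb E(\bar z_j-z_j)^2\le\frac{4\tau}{T_0^2}\int_0^{T_0}\mathbb E|f(\mathbf x_t)|\,dt\le8(z_j\gamma+\gamma^2).$$

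We bound $(\sqrt{\bar z_j}-\sqrt{z_j})^2$ by $(\bar z_j-z_j)^2/z_j$ if $z_j\ge\gamma$, and by $|\bar z_j-z_j|$ otherwise. In both cases its mean is at most $16\gamma$. Therefore

$$\mathbb P(\rho\notin\mathcal C)\le16m\gamma/\iota^2=O(A^{2m}S^{2m-1-\alpha})=o(1/A).$$

The prediction error is always at most $1$, and $g^*-g(\hat n)\le1+\eta\hat n\le A+2$. So this event contributes $o(1)$ to both risks.

### A.2 Bounds inside the confidence region

Assume that $\rho\in\mathcal C$. Then $\hat n\le n^*$, and Lemma 3.2(i) gives

$$g(\hat n)=\max_{l\le\hat n}g(l)\ge0.\tag{5}$$

Every $\rho'\in\mathcal C$ satisfies $|\sqrt{z_j'}-\sqrt{z_j}|\le2\iota$ for $j\le m$. Put $P=1+p_1=1/z_1$. There are three cases.

*Case 1: $P\ge AS$.* Every $\rho'\in\mathcal C$ has $z_1'=O(1/(AS))$, so $z_n'\le nz_1'=o(1)$ for $n\le S$. The prediction error and $g^*$ are both $o(1)$. By (5), so is the excess cost.

*Case 2: $p_1\le A^{-1/4}$.* Every $\rho'\in\mathcal C$ has $z_n'\ge z_1'=1-o(1)$ for $n\ge1$. Also $g'(1)=z_1'-\eta(1-z_1')=1-o(1)$. Hence $\hat n\ge1$, and (5) shows that both losses are $o(1)$.

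*Case 3: $p_1>A^{-1/4}$ and $P<AS$.* Since $z_j\ge1/P$ and $\iota\sqrt P=o(1)$, we have $z_j'/z_j=1+O(\iota\sqrt P)$ for $j\le m$. The same estimate holds for $H_j'/H_j$, because $H_j=1/(z_1\cdots z_j)$. Moreover $H_j\le P^j$.

By Newton's identities, $1+p_j$ is a fixed linear combination of products $H_{j_1}\cdots H_{j_r}$ with $j_1+\dots+j_r=j$. Thus, for $j\le m$,

$$|p_j-p_j'|=O(\iota P^{m+1/2})=O(A^{-1/2}P)=O(A^{-1/4}p_1).$$

By Lemma 3.4, every ordered pair in $\mathcal C$ satisfies (3) with a common $a=c-o(1)$, where $c=1-\epsilon_m$. By Proposition 3.6(i), the values $z_n'$ over $\mathcal C$ lie in an interval of length $1-a$. The prediction error is therefore at most $\epsilon_m/2+o(1)$.

Suppose that $\hat n=n^*(\rho')$ for some $\rho'\in\mathcal C$. We use (5) and apply Proposition 3.6(ii) in both directions:

$$g(\hat n)\ge\max_{n\le S}g'(n)-(1-ac)\ge g^*-2(1-ac)\ge g^*-4\epsilon_m-o(1).$$

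Otherwise $\hat n=\lceil A/\eta\rceil$. Then (5) gives $1\ge\eta Q_{\hat n}\ge\eta\hat n(1-z_{\hat n})$. Since $Q_{n^*}\ge Q_{\hat n}$, we obtain $g^*-g(\hat n)\le1-z_{\hat n}\le1/A$. ∎

## Appendix B Proof of Theorem 5.2

In this appendix and the next, $\theta=\frac{\pi}{2m+2}$, $c=\cos^2\theta$ and $\epsilon=\epsilon_m=1-c$. Let $W$ be the polynomial of degree $m+1$ defined by

$$W(\cos^2\varphi/c)=\cos^2((m+1)\varphi).$$

It satisfies $0\le W\le1$ on $[0,1]$ and $W(1/c)=1$, and it has a double root at $1$. So $V(x)=W(x)/(1-x)$ is a polynomial of degree $m$, nonnegative on $[0,1]$, with $V(1)=0$.

### B.1 The extremal loads

For $1\le i\le m+1$, let $x_i=\cos^2(i\theta)/c$, so that $x_1=1$ and $x_{m+1}=0$. Give $x_i$ the mass $w_i=\sin^2(i\theta)$ for $i\le m$, and set $w_{m+1}=1/2$. Let $\sigma_+$ consist of the atoms with odd $i$, and $\sigma_-$ of those with even $i$.

By discrete orthogonality of cosines, $\sum_{i=0}^{m+1}(-1)^iR(\cos^2(i\theta))=0$ for every polynomial $R$ of degree at most $m$, provided the two end terms are halved. Taking $R(y)=(1-y)y^j$ shows that $\sigma_+$ and $\sigma_-$ have the same moments of orders $0,\dots,m-1$. Define

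$$\ell_\pm(z)=\int\frac{z}{1-zx}\,d\sigma_\pm(x),\qquad Z_\pm(y)=\sup\{z\in[0,1):\ell_\pm(z)\le y\}.$$

The functions $Z_\pm$ are continuous on $[0,\infty)$.

The polynomial $V(x)+c(1-W(x))/(1-cx)$ has degree at most $m-1$, because the leading terms cancel. Since $W(x_i)=\cos^2(i\pi/2)$, it equals $c/(1-cx)$ on the support of $\sigma_+$ and $1/(1-x)$ on that of $\sigma_-$. Integrating it against both measures gives

$$y_0:=\ell_+(c)=\ell_-(1),\qquad\text{so that}\qquad Z_+(y_0)=c,\quad Z_-(y_0)=1.\tag{6}$$

**Lemma B.1.** *For every large integer $M$, there are load vectors $\rho^+,\rho^-$ with the same $p_1,\dots,p_m$ and with $p_1=\Theta(M)$, such that*

$$z_n^\pm=Z_\pm(n/M)+o(1),\qquad Q_n^\pm=n-o(M),$$

*uniformly for $n/M$ in bounded sets. In particular, $z_n^+\to1-\epsilon$ and $z_n^-\to1$ at $n=\lfloor y_0M\rfloor$.*

*Proof.* For each $i\le m$, take a group of $N_i=\lfloor Mw_i/x_i\rfloor$ queues of load $\tilde x_i$, to be chosen. Group $m+1$ has $M^2$ queues of load $1/(2M)$. The odd groups form $\rho^+$ and the even groups form $\rho^-$. The first $m$ power sums agree when

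$$\sum_{i=1}^m(-1)^i\frac{N_i}{M}\tilde x_i^{\,j}+(-1)^{m+1}M(2M)^{-j}=0\qquad(1\le j\le m).$$

The coefficients converge as $M\to\infty$, and $\tilde x_i=x_i$ solves the limiting system. Its Jacobian $\big((-1)^ijw_ix_i^{j-2}\big)_{j,i}$ is a rescaled Vandermonde matrix, hence invertible. The implicit function theorem gives exact solutions with $\tilde x_i\to x_i$.

Multiply all loads by a common factor tending to $1$, so that they lie below $1$. Then add $\lceil\sqrt M\rceil$ queues of load $1-1/M$ to each vector. The power sums still agree, and for each $z<1$,

$$\ell_M^\pm(z):=\sum_i\frac{z\rho_i^\pm}{1-z\rho_i^\pm}=M\ell_\pm(z)+o(M).$$

It remains to justify the usual open approximation of a closed network [17]. Fix a sign and let $\mathbf d=(1,\rho^\pm)$. The increments $e_i=q_n(d_i)-q_{n-1}(d_i)$ are nonnegative because $z_n$ is nondecreasing, and they sum to $1$. By (2), $q_n(d_i)=(1-e_i)z_nd_i/(1-z_nd_i)$. Summing over $i$ and using $d_i\le1$ gives

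$$\ell_M^\pm(z_n)\le n\le\ell_M^\pm(z_n)+\frac{z_n}{1-z_n},\qquad q_n(1)\le\frac{z_n}{1-z_n}.\tag{7}$$

Suppose that $n/M\to y$ and $z_n\to z$ along a subsequence. By (7), $\ell_\pm\le y$ on $[0,z)$ and $\ell_\pm\ge y$ on $(z,1)$. Hence $z=Z_\pm(y)$, which proves the first estimate.

Keeping only the added queues in the first inequality of (7) gives $1-z_n\ge\sqrt M/(n+\sqrt M)-1/M$. So $n-Q_n^\pm=q_n(1)=O(\sqrt M)$ when $n=O(M)$. ∎

From now on, let

$$\Lambda=\int(1-cx)^{-2}d\sigma_+,\qquad y_1=y_0+\epsilon\Lambda,\qquad M=\lfloor S/y_1\rfloor.$$

The hypotheses of Theorem 5.2 imply $k=o(S)$. Thus $\mu_\pm(s)\le k/p_1=o(1)$ for $s\le k$.

### B.2 Networks that reveal only their Norton rates

Given a load vector $\rho$ of length $N$ and $\chi\in(0,1)$, consider the network

$$L_{0,j}=\frac1N,\qquad L_{i,j}=\frac{1-\chi}{N},\qquad L_{i,0}=\chi,\qquad \mu_i^o=\frac1{N\chi\rho_i}\qquad(1\le i,j\le N).$$

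Here $\lambda_i^o=1/(N\chi)$, so the loads are $\rho$. By the *Norton queue* we mean the system in which departures occur at rate exactly $\mu(s)$ when $s$ jobs are present.

**Lemma B.2.** *Fix $\rho$, a $(k,T)$-learner and an initial state with at most $k$ jobs. Let $\nu_s(\mathbf x)=h_s^{-1}\prod_i\rho_i^{x_i}$ on $\{|\mathbf x|=s\}$. As $\chi\to0$, the joint law of the learner's record and the final state converges in total variation. In the limit, the record comes from the Norton queue. Given a record with final population $s$, the final state has law $\nu_s$.*

*Proof.* Between external events, a state with $s$ jobs evolves with the sub-generator $\frac{1-\chi}{\chi}\Gamma_s-R_s$. Here $\Gamma_s$ is an irreducible generator with stationary law $\nu_s$, and $R_s$ is diagonal with entries $\sum_i\mathbb 1_{x_i>0}/(N\rho_i)$. Neither depends on $\chi$.

Since $\nu_s(x_i>0)=\rho_i\mu(s)$, the mean of $R_s$ under $\nu_s$ is $\mu(s)$. First-order perturbation of the simple eigenvalue $0$ of $\Gamma_s$ gives, for $t>0$,

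$$\exp\Big(t\big(\tfrac{1-\chi}{\chi}\Gamma_s-R_s\big)\Big)\longrightarrow e^{-\mu(s)t}\,\mathbf 1\nu_s.$$

An admission acts on the state by a stochastic matrix. A departure acts by a matrix whose row sums are the entries of $R_s$. These matrices do not depend on $\chi$ either.

The density of a record and a final state is an entry of a finite product of these three kinds of matrices. It is multiplied by factors for the arrivals and the learner's decisions, which do not depend on the network. The density therefore converges almost everywhere to that of the stated limit, and Scheffé's lemma applies. ∎

We check that, for large $S$ and small $\chi$, the networks built from $\rho^\pm$ belong to $\mathcal N(k,\tau)$. Under a threshold $j\le k$, their Norton queues have birth rate $1$ and death rates at most $1/2$. Two monotonically coupled copies have met when the lower one reaches $j$, which takes mean time at most $2k$. The distance to equilibrium at time $10k$ is thus at most $1/5$. By Lemma B.2, it is at most $1/4$ in the networks once $\chi$ is small.

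### B.3 Indistinguishability

If $k\le m$, the two Norton queues coincide on the states that the learner can visit.

In the other case, $T\ge S$ and $Tk^{2m+3}=o(S^{2m+1})$ give $k^{m+1}=o(S^m)$. By (1),

$$\sum_sh_s^-u^s=\Big(\sum_sh_s^+u^s\Big)\exp\Big(\sum_{j>m}\frac{p_j^--p_j^+}{j}u^j\Big).$$

We have $|p_j^--p_j^+|\le p_1$, and $h^+_{s-j}/h^+_s\le(k/p_1)^j$ for $j\le s\le k$. Hence, for $s\le k$,

$$\Big|\frac{h_s^-}{h_s^+}-1\Big|\le\exp\Big(p_1\sum_{j>m}(k/p_1)^j\Big)-1=O\Big(\frac{k^{m+1}}{S^m}\Big).$$

The same order bounds $|\mu_+(s)/\mu_-(s)-1|$.

For any learner, the laws of the records of the two Norton queues differ only through the departure intensities. Their Kullback–Leibler divergence is therefore at most

$$T\max_{1\le s\le k}\frac{(\mu_+(s)-\mu_-(s))^2}{\mu_-(s)}=O\Big(\frac{Tk^{2m+3}}{S^{2m+1}}\Big)=o(1).$$

In both cases we now use Pinsker's inequality and Lemma B.2, with $\chi$ small enough for the given $S$ and learner. The learner's outputs on the two networks can then be coupled to agree with probability $1-o(1)$.

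### B.4 Bounds on the two risks

At $n=\lfloor y_0M\rfloor\le S$, the acceptance probabilities differ by $\epsilon-o(1)$. Under the coupling, the two expected prediction errors sum to at least $\epsilon-o(1)$. This gives $\liminf\mathrm{Err}\ge\epsilon/2$.

For Gap, take $\eta=1/(4\Lambda M)$. By Lemma B.1, uniformly in $n\le S$,

$$g_\pm(n)=Z_\pm(y)-\frac{y}{4\Lambda}+o(1),\qquad y=n/M.$$

The function $\ell_+$ is convex with slope $\Lambda$ at $c$, so $Z_+(y)\le c+(y-y_0)/\Lambda$. Also $1-(c+\epsilon/2)x\ge(1-cx)/2$ on $[0,1]$. This gives $\ell_+(c+\epsilon/2)\le y_1$, and hence $Z_+(y_1)\ge c+\epsilon/2$.

Write $y=y_0+t\epsilon\Lambda$. Comparing $n$ with $\lfloor y_1M\rfloor$ in the first network, and with $\lfloor y_0M\rfloor$ in the second, we obtain from (6)

$$g_+^*-g_+(n)\ge\frac{(1-3t)\epsilon}{4}-o(1),\qquad g_-^*-g_-(n)\ge\frac{t\epsilon}{4}-o(1).$$

For every $n\le S$, the first loss plus three times the second is therefore at least $\epsilon/4-o(1)$. Both losses are nonnegative, so under the coupling one of the two expected losses is at least $\epsilon/16-o(1)$. ∎

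## Appendix C Proof of the moment inequality

We first prove a statement about measures. Let $\sigma,\sigma'$ be finite measures on $[0,1]$. Put $p_j=\int x^{j-1}d\sigma$, $p_j'=\int x^{j-1}d\sigma'$ and $\Delta_j=p_j-p_j'$. We claim that if $\Delta_1=\dots=\Delta_m=0$, then (3) holds with $a=c$.

Since $\frac{1-cu}{1-u}=1+\epsilon(u+u^2+\cdots)$, the coefficient of $u^J$ in (3) is $F-E$, where

$$F=\epsilon\sum_{j=1}^{J-1}(1-c^j)p_j'+(1-c^J)p_J',\qquad E=\epsilon\sum_{j=1}^{J-1}c^j\Delta_j+c^J\Delta_J.$$

If $J\le m$, then $E=0\le F$. So assume $J\ge m+1$, and put

$$b=1-c^J,\qquad I=\epsilon^2\int\frac{V(x)}{1-cx}\,d\sigma'(x).$$

After a reduction, we will show that $E\le\min\{1,4b\}\,I\le F$.

### C.1 Reduction to principal representations

We use the following case of the Markov–Krein theorem [11, Chapters II and III].

*Suppose that more than one finite measure on $[0,1]$ has given moments of orders $0,\dots,m-1$. Then one of these measures maximizes all higher moments simultaneously, and another minimizes them. Their supports are disjoint, and together they consist of $m+1$ points, including $0$ and $1$.*

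If the common moments determine the measure, then $E=0$. Otherwise, replacing $\sigma$ by the maximizer and $\sigma'$ by the minimizer can only decrease the coefficients in (3). We make this replacement, and define $E$, $F$ and $I$ from the new measures.

Now $\sigma-\sigma'$ is carried by $m+1$ points $t_0,\dots,t_m$ and annihilates the polynomials of degree below $m$. It is therefore a multiple of the divided difference at these points, so

$$\sum_j\Delta_ju^j=\frac{\Delta_{m+1}u^{m+1}}{\prod_i(1-t_iu)},\qquad\Delta_{m+1}\ge0.$$

Because one $t_i$ equals $1$, the sequence $(\Delta_j)$ is nonnegative and nondecreasing.

### C.2 Upper bound on $E$

For $w\ge1/c$, the function $(1-V(x)/V(w))/(w-x)$ is a polynomial in $x$ of degree $m-1$. Hence

$$\sum_{j\ge1}\frac{\Delta_j}{w^j}=\int\frac{d(\sigma-\sigma')}{w-x}=\frac{w-1}{W(w)}\int\frac{V(x)}{w-x}\,d(\sigma'-\sigma)\le\frac{c(w-1)}{\epsilon^2W(w)}\,I.\tag{8}$$

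Monotonicity of $(\Delta_j)$ gives $E\le\epsilon\sum_{j\ge1}c^j\Delta_j$. Taking $w=1/c$ in (8), we get $E\le I$.

Now suppose that $b<1/4$. Set $\omega=5/(2b)>10$ and $w=c^{-\omega}$. Monotonicity also gives

$$E\le\Delta_J\le w^{J-1}(w-1)\sum_{j\ge1}\Delta_jw^{-j}.$$

Bernoulli's inequality gives $w-1=w(1-c^\omega)\le w\omega\epsilon$. So (8) yields

$$E\le\frac{w^{J+1}\omega^2}{W(w)}\,I.$$

Since $c\le e^{-\theta^2}$, we have $cw\ge e^{(\omega-1)\theta^2}\ge\cosh^2(\theta\sqrt{\omega-1})$. The identity $W(\cosh^2\varphi/c)=\cosh^2((m+1)\varphi)$ then gives $W(w)\ge\frac14e^{\pi\sqrt{\omega-1}}$.

Next, $\log(4/3)>J\theta^2\ge\pi^2/(4J)$, so $J\ge9$. Also $w^J=(1-b)^{-5/(2b)}\le(4/3)^{10}$. Hence $w^{J+1}\le(4/3)^{100/9}<25$. Using $4b=10/\omega$, we conclude that

$$E\le4b\cdot10\,\omega^3e^{-\pi\sqrt{\omega-1}}\,I\le4bI.$$

The last step holds because $10\,\omega^3e^{-\pi\sqrt{\omega-1}}$ decreases on $[10,\infty)$ and equals $10^4e^{-3\pi}<1$ at $\omega=10$.

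### C.3 Lower bound on $F$

Summing the geometric series in $F$ gives

$$F=\epsilon^2\int\frac{G(x)}{(1-x)(1-cx)}\,d\sigma',\qquad G(x)=1-x^J+\frac{bc}{\epsilon^2}\,x^{J-1}(1-x)^2.$$

By continuity, it suffices to prove that $G\ge\min\{1,4b\}\,W$ on $(0,1)$.

Write $cx=\cos^2\varphi$ with $\varphi=(1+t)\theta\in(\theta,\pi/2)$. Set

$$v=(1+t)^2-1,\qquad s=\frac{1-x}{\epsilon}\sqrt{\frac cx}=\frac{c\sec\varphi-\cos\varphi}{\epsilon}.$$

Then $G=1-x^J(1-bs^2)$ and $W=\sin^2(\pi t/2)$. We need three estimates.

*(a) $x^J\le1/(1+bv)$.* The function $-\log\cos\varphi$ has nonnegative Taylor coefficients in $\varphi^2$ and vanishes at $0$. Hence $\cos^2\varphi\le c^{1+v}$, that is, $x\le c^v$. Thus $x^J\le(1-b)^v\le1/(1+bv)$.

*(b) $s\ge v$.* The Taylor coefficients of $c\sec\varphi-\cos\varphi$ of order at least $4$ are nonnegative, because $c\ge1/2$ and the corresponding secant numbers are at least $5$. So this function is convex in $\varphi^2$. At $\varphi^2=\theta^2$ it vanishes and has slope $\sin\theta/\theta$. Hence $\epsilon s\ge v\theta\sin\theta\ge\epsilon v$.

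*(c) $W\le v(1+v)/(4+v)$.* For $t\ge1$, the right side exceeds $1$. For $0<t<1$, the inequality $\sin^{-2}y\ge y^{-2}+1/3$ and $\pi^2<10$ give $W\le15t^2/(6+5t^2)$. After clearing denominators, it remains to check that

$$12-30t+4t^2+16t^3+20t^4+5t^5\ge0.$$

This polynomial is convex on $[0,1]$. Its tangent at $t=1/2$ is $(42-39t)/16$, which is positive on $[0,1]$.

If $bs^2\ge1$, then $G\ge1\ge W$. Otherwise the three estimates give

$$G\ge1-\frac{1-bv^2}{1+bv}=\frac{bv(1+v)}{1+bv}\ge\min\{1,4b\}\,\frac{v(1+v)}{4+v}\ge\min\{1,4b\}\,W.$$

Thus $F\ge E$, which proves the claim about measures.

### C.4 Proof of Lemma 3.4

Take $\sigma=\sum_i\rho_i\delta_{\rho_i}$ and $\sigma'=\sum_i\rho_i'\delta_{\rho_i'}$, so that the two meanings of $p_j$ agree.

Fix $m$ distinct points of $[0,1/2]$. Inverting a Vandermonde matrix gives a signed measure $\kappa=\kappa^+-\kappa^-$ on these points with $\int x^{j-1}d\kappa=p_j-p_j'$ for $j\le m$. Its total variation is at most $K\xi p_1$, where $K$ depends only on $m$. The claim applies to the measures $\sigma+\kappa^-$ and $\sigma'+\kappa^+$.

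Consider the resulting coefficient of $u^J$, for $J\ge1$. Removing $\kappa^-$ can only increase it. Removing $\kappa^+$ decreases it by at most $\sum_{j\ge1}\int x^{j-1}d\kappa^+\le2K\xi p_1$. Finally, replacing each $c^jp_j$ by $a^jp_j$ increases it by at least $\epsilon(c-a)p_1$. So (3) holds with $K_m=2K/\epsilon$. ∎
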